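# The Price of Monotonicity: Memory Lower Bounds for Templated Hash Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone templates have been proposed as a tractable substitute for parity constraints in hashing-based inference. We ask how much information such a constraint forces a solver to carry from one part of a model to another. A parity needs one bit. For a roughly balanced monotone template, the answer is governed by its degree-one Fourier weight $W$, which must be small for the hash to be accurate. Evaluating one constraint in a prescribed variable order, even approximately, takes $\Omega(W^{-1}\log(1/W))$ bits of memory. With arbitrary auxiliary variables, $m$ constraints on $n$ variables still need separators of $\Omega(\min\{m\log(1/W),n\})$ bits. TRIBES attains both bounds at every scale of $W$. The main tool extends the monotone case of the OSSS inequality from decision trees to communication protocols.

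## 1 Introduction

Many algorithms for model counting and discrete integration add random parity constraints to a model and pass the result to a solver (Gomes et al., 2006; Ermon et al., 2013). Since parities can be hard on the solver, Achim et al. (2016) proposed building constraints from an arbitrary *template*, by permuting and negating its inputs at random. They showed that the pairwise statistics of the resulting hash family are determined by the template's noise sensitivity. They then recommended monotone templates, namely TRIBES and MAJORITY, as being easier to optimize over.

For solvers that decompose a model, such as decision diagrams and junction trees, the cost of a constraint is the information that must cross each cut of the decomposition. Here a parity costs one bit. MAJORITY costs a counter, but it is not noise sensitive. TRIBES is noise sensitive, but once its variables are shuffled, the obvious way to evaluate it stores a bit for every tribe. Is there a monotone template that is as noise sensitive as TRIBES and as cheap as MAJORITY?

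The closest lower bounds concern either particular functions or weaker models. Random variable orders and partitions have been analyzed for individual functions (Krause et al., 1999; Chakrabarti et al., 2008). TRIBES split between two parties is a form of set disjointness under a product distribution (Babai et al., 1986; see Hunter et al., 2026, for recent work). The OSSS inequality (O'Donnell et al., 2005) holds for every function, but only constrains algorithms that query individual bits. We know of no earlier bound on memory or communication in terms of the noise sensitivity of a general monotone function.

In this paper we answer the question negatively and find the optimal tradeoff up to constant factors. We do so both for deterministic evaluation (Theorem 2) and for encodings with auxiliary variables (Theorem 3). The first result follows from an OSSS inequality for protocols (Theorem 1). The second follows from the fact that, for monotone templates, noise sensitivity forces more than pairwise independence.

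## 2 Preliminaries

### 2.1 Hashing and Decomposition

Let $f:\{-1,1\}^n\to\{-1,1\}$, with $+1$ meaning true. A draw from the templated family $\mathcal H_f$ is
$$h(x)=f(z_1x_{\pi(1)},\dots,z_nx_{\pi(n)}),$$
where the permutation $\pi$ and the signs $z$ are independent and uniform. Independent draws $h_1,\dots,h_m$ define the *cell*
$$C=\{x:h_1(x)=\dots=h_m(x)=1\}.$$
Throughout, $f$ is monotone and $|\mathbf Ef|\le 1/2$. It may ignore some of its variables. Each $h$ is then *unate*: it becomes monotone after some inputs are negated.

A *cut* is a set $B\subseteq[n]$, with complement $\bar B$. It is *balanced* if $n/3\le|B|\le2n/3$.

**Definition 1.** An *$s$-bit summary* across $B$ is a $\pm1$-valued function $P(x)=\phi(M(x_B),x_{\bar B})$, where $M$ takes at most $2^s$ values.

An algorithm that reads the variables once with $s$ bits of memory computes an $s$-bit summary across every prefix of its order. So does a layered ordered binary decision diagram (OBDD) of width $2^s$.

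**Definition 2.** A *rectangle* across $B$ is the product of a subset of $\{-1,1\}^B$ and a subset of $\{-1,1\}^{\bar B}$.

Suppose an encoding of $C$, with any auxiliary variables, has a separator of $k$ binary variables between $B$ and $\bar B$. Fixing the separator in all possible ways writes $C$ as a union of $2^k$ rectangles. Rectangle covers therefore give lower bounds for all encodings at once (Bova et al., 2016; Mengel & Wallon, 2020). A cell of $m$ parities is a union of $2^m$ rectangles.

### 2.2 Fourier Spectra of Monotone Templates

Write $f=\sum_T\hat f(T)\chi_T$ and $W_d=\sum_{|T|=d}\hat f(T)^2$. Put
$$W=W_1,\qquad L=\ln(2/W),\qquad \mathrm{Stab}(\rho)=\sum_{d\ge1}\rho^dW_d .$$
In terms of noise sensitivity, $\mathrm{Stab}(\rho)=\operatorname{Var}f-2\,\mathrm{NS}_{(1-\rho)/2}(f)$.

Let $D_if(x)=\frac12(f(x^{i\to1})-f(x^{i\to-1}))$. By monotonicity $D_if\in\{0,1\}$, so
$$\tfrac34\le\operatorname{Var}f\le\sum_d dW_d=\sum_i\hat f(\{i\})\le\sqrt{nW}.\tag{1}$$
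In particular $L\le\ln(4n)\le2n$.

Let $\epsilon_B(h)=\operatorname{Var}(\mathbf E[h\mid x_B])$ be the variance explained by $x_B$ alone. For $|B|=b$ we have $\mathbf E_h\epsilon_B(h)=\sum_{d\ge1}W_d\binom bd/\binom nd$, and hence
$$Wb/n\le\mathbf E_h\epsilon_B(h)\le\mathrm{Stab}(b/n).\tag{2}$$

This shows why $W$ must be small. Suppose we are counting a subcube $S$ whose free variables are $B$, with $b\ge n/2$. Let $X=|S\cap C|$ and $p=\Pr[f=1]$. Jensen's inequality over pairs of points of $S$ gives
$$\frac{\mathbf EX^2}{(\mathbf EX)^2}\ge\Big(1+\frac{\mathbf E_h\epsilon_B(h)}{4p^2}\Big)^m\ge(1+W/8)^m.\tag{3}$$
Bounded relative variance therefore requires $W=O(1/m)$.

Conversely, small $W$ implies noise sensitivity (Benjamini et al., 1999). The next lemma is a variant of the bounds of Talagrand (1996) and Keller & Kindler (2013). We claim no novelty for it, and its proof uses their random split of the coordinates (see also Eldan et al., 2022).

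**Lemma 1.** *For $0\le t\le1/2$ and $0\le\delta\le1$,*
$$\mathrm{Stab}(t)\le tWe^{4tL},\qquad \mathrm{Stab}(e^{-\delta})\le e^{-\delta L/4}.$$

*Proof.* For $j\in J\subseteq[n]$, let
$$v_j=\mathbf E[D_jf\mid x_{\bar J}]=\sum_{T\cap J=\{j\}}\hat f(T)\chi_{T\setminus\{j\}}.$$
Since $v_j\ge0$, we have $\|v_j\|_1=\hat f(\{j\})$. By Parseval, $\sum_{j\in J}\|v_j\|_2^2\le1$.

The hypercontractive inequality states that $\sum_Tr^{|T|}\hat v(T)^2\le\|v\|_{1+r}^2$ for $0\le r\le1$ (O'Donnell, 2014). Take $r=2t$ and $\theta=4t/(1+2t)$. Two applications of Hölder's inequality give
$$\sum_{|T\cap J|=1}(2t)^{|T|-1}\hat f(T)^2\le\sum_{j\in J}\|v_j\|_1^{2(1-\theta)}\|v_j\|_2^{2\theta}\le\Big(\sum_{j\in J}\hat f(\{j\})^2\Big)^{1-\theta}.$$
Average over a uniformly random $J$. A set of size $d$ meets $J$ exactly once with probability $d2^{-d}$, so the left side becomes $\mathrm{Stab}'(t)/2$. By concavity, the right side becomes at most $(W/2)^{1-\theta}$. Thus
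$$\mathrm{Stab}(t)\le t\,\mathrm{Stab}'(t)\le tWe^{\theta L},$$
which proves the first claim.

At $t=1/6$ we have $\theta=1/2$, so $\mathrm{Stab}(1/6)\le e^{-L/2}$. Since $e^{-\delta}\le6^{-\delta/2}$ and $\sum_dW_d\le1$, Hölder's inequality gives $\mathrm{Stab}(e^{-\delta})\le\mathrm{Stab}(1/6)^{\delta/2}\le e^{-\delta L/4}$. □

## 3 Evaluating Noise Sensitive Hash Functions

We first show that a short message about one block of the input can be *erased*: the block can be replaced by one that is independent of the message, while rarely changing the value of a monotone function.

Brody et al. (2010) eliminated messages in the Gap-Hamming problem by moving inputs a short Euclidean distance. Here the distance is defined by the function itself, and monotonicity supplies the concentration. The passage from exponential moments to couplings follows Bobkov & Götze (1999). Let $c_0=\sqrt{2\ln2}<1.2$.

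**Lemma 2 (Erasing a Message).** *Let $F(u,y)$ be nondecreasing in $u\in\{-1,1\}^b$. For a random variable $Y$ with finitely many values, put*
$$g(u)=\mathbf EF(u,Y),\qquad\Delta(u,u')=\mathbf E|F(u,Y)-F(u',Y)|.$$
*Let $U$ be uniform, and let $M$ be jointly distributed with $U$ and take at most $2^s$ values. From $(U,M)$ and fresh randomness one can generate a uniform $U'$, independent of $M$, such that*
$$\mathbf E\Delta(U,U')\le c_0\sqrt{s\operatorname{Var}g}.$$

*Proof.* Let $\mu$ be the uniform law and $\nu_a$ the law of $U$ given $M=a$. Given $M=a$, generate $U'$ from a coupling of $\nu_a$ and $\mu$ that minimizes the expectation of the pseudometric $\Delta$. Then $U'$ is uniform and independent of $M$.

By Kantorovich duality, the minimum equals $\mathbf E_{\nu_a}G_a$ for some $G_a$ with $\mathbf E_\mu G_a=0$ and $|G_a(u)-G_a(u')|\le\Delta(u,u')$. If $u$ and $u'$ are neighbors, monotonicity gives $\Delta(u,u')=|g(u)-g(u')|$. Hence $|D_iG_a|\le D_ig$.

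Revealing the coordinates in order gives
$$G_a=\sum_iu_i\alpha_i,\qquad g-\mathbf Eg=\sum_iu_i\beta_i,$$
where $\alpha_i=\mathbf E_\mu[D_iG_a\mid u_{<i}]$ and $\beta_i=\mathbf E_\mu[D_ig\mid u_{<i}]$. Thus $|\alpha_i|\le\beta_i$. The function $Q=\sum_i\beta_i^2$ does not depend on $a$, and $\mathbf E_\mu Q=\operatorname{Var}g$.

Since $\cosh(\lambda\alpha_i)\le e^{\lambda^2\beta_i^2/2}$, successive conditioning yields
$$\mathbf E_\mu\exp(\lambda G_a-\lambda^2Q/2)\le1.$$
The Gibbs variational inequality then gives
$$\mathbf E_{\nu_a}[\lambda G_a-\lambda^2Q/2]\le\mathrm{KL}(\nu_a\|\mu).$$
Average over $a$. The laws $\nu_a$ average to $\mu$, and the divergences average to $I(U;M)\le s\ln2$. So for all $\lambda>0$,
$$\mathbf E\Delta(U,U')\le\frac{s\ln2}{\lambda}+\frac\lambda2\operatorname{Var}g.$$
Optimizing $\lambda$ finishes the proof. □

Now partition $[n]$ into blocks $B_1,\dots,B_k$ and give player $j$ the block $X_j$ of a uniform input $X$. In a *protocol*, the players broadcast finitely many messages. The transcript so far determines the next speaker $j_t$ and a length $s_t$. The speaker then sends one of at most $2^{s_t}$ messages, as a function of the transcript and their own block. The output $P\in\{-1,1\}$ is a function of the final transcript.

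**Theorem 1 (OSSS for Protocols).** *For every unate $h$ and every protocol,*
$$|\operatorname{Cov}(h,P)|\le c_0\,\mathbf E\sum_t\sqrt{s_t\,\epsilon_{B_{j_t}}(h)}.$$

*Proof.* Negate inputs so that $h$ is monotone, and pad with empty messages so that there are always $r$ steps. We construct decoy inputs $Z^0=X,Z^1,\dots,Z^r$ with the following invariant: *given the first $t$ messages, the pairs $(X_j,Z^t_j)$ are independent across players, and each $Z_j^t$ is uniform.* This holds for $t=0$.

Condition on the first $t-1$ messages, and let $j=j_t$. The next message $M$ is a function of $X_j$. Apply Lemma 2 with $F=h$, with $U=Z_j^{t-1}$, and with $Y$ the other players' decoys. These are jointly uniform, so $\operatorname{Var}g=\epsilon_{B_j}(h)$. Put $Z_j^t=U'$ and leave the other decoys unchanged.

The triple $(X_j,Z_j^{t-1},Z_j^t)$ is independent of the other players' pairs, and $Z_j^t$ is uniform given $M$. Hence the invariant survives conditioning on $M$. The same independence shows that, given the first $t-1$ messages,
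$$\mathbf E|h(Z^{t-1})-h(Z^t)|=\mathbf E\Delta(U,U')\le c_0\sqrt{s_t\,\epsilon_{B_j}(h)}.$$

At the end, $Z^r$ is uniform and independent of the transcript. Therefore
$$\operatorname{Cov}(h,P)=\mathbf E\big[(h(Z^0)-h(Z^r))P\big],$$
and the triangle inequality completes the proof. □

If every player holds one bit, a protocol can run any decision tree, and Theorem 1 gives $\operatorname{Var}f\le c_0\sum_i\Pr[i\text{ is queried}]\,\hat f(\{i\})$. This is the monotone case of the OSSS inequality, up to the factor $c_0$. For larger blocks monotonicity cannot be dropped: a parity split between two players has $\epsilon_{B_1}=\epsilon_{B_2}=0$ and a two-bit protocol.

To get the optimal memory bound, we cut off about a $1/L$ fraction of the variables. This is large enough that the remaining variables say little about $h$, and small enough that the part cut off explains only $O(W/L)$ of the variance.

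**Theorem 2 (Memory).** *For every $\gamma\in(0,1)$ there are $A\ge2$ and $c>0$ such that the following holds whenever $L\ge4A$. Fix a cut $B$ with $A/L\le|B|/n\le2A/L$. With probability at least $1-\gamma$ over $h\sim\mathcal H_f$, every $s$-bit summary $P$ across $B$ with $\operatorname{Cov}(h,P)\ge\gamma$ satisfies*
$$s\ge c\,\frac{\ln(2/W)}{W}.$$
*In particular, for any fixed variable order and with the same probability, every OBDD whose covariance with $h$ is at least $\gamma$ has width at least $2^{cL/W}$.*

*Proof.* Put $s_0=cL/W$ and $\delta=|B|/n\le1/2$. A summary is a protocol in which the first player sends $s$ bits and the second announces the output. By Theorem 1, every summary with $s\le s_0$ satisfies
$$\operatorname{Cov}(h,P)\le c_0\Big(\sqrt{s_0\,\epsilon_B(h)}+\sqrt{\epsilon_{\bar B}(h)}\Big).$$
The right side does not depend on $P$. By (2), Lemma 1 and $1-\delta\le e^{-\delta}$, its expectation over $h$ is at most
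$$c_0\Big(\sqrt{s_0\,\mathrm{Stab}(\delta)}+\sqrt{\mathrm{Stab}(1-\delta)}\Big)\le c_0\Big(\sqrt{2cAe^{8A}}+e^{-A/8}\Big).$$
Choose $A$ and then $c$ so that this is at most $\gamma^2$, and apply Markov's inequality.

Finally, $An/L\ge1$ because $L\le2n$. So the first $\lceil An/L\rceil$ variables of any order form a suitable cut. □

Theorem 2 thus derives a computational lower bound from the same quantity that controls statistical accuracy. By (3), a template that is accurate enough for $m$ constraints needs $\Omega(m\log m)$ bits to evaluate even one of them.

The bound also applies to bottom-up evaluation along a fixed binary tree, because a lowest node with at least $An/L$ leaves has at most $2An/L$. Moreover, since $|B|$ bits always suffice, the theorem contains the bound $W=\Omega(\log^2n/n)$ of Kahn et al. (1988).

### 3.1 Other Orders and Other Families

**Choosing the order after the hash.** Take $\gamma\le1/16$, and call $h$ *easy* for $B$ if the conclusion of Theorem 2 fails. For a given $B$, at least half of $m$ independent constraints are easy with probability at most $2^m\gamma^{m/2}\le2^{-m}$. There are $\exp(O_\gamma(n\ln L/L))$ cuts of size $\lceil An/L\rceil$. So once $m$ exceeds a large multiple of $n\ln L/L$, with probability at least $1-2^{-m/2}$, every order leaves at least half of the constraints hard.

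**Several passes.** Let $L\ge6$, and split a fixed order into $\lceil L\rceil$ intervals of length at most $3n/L$. By (2) and Lemma 1, each has $\mathbf E\epsilon_B=O(W/L)$. An algorithm with $q$ passes and $s\ge1$ bits of memory gives a protocol with $q\lceil L\rceil$ messages of $s$ bits. The bound in Theorem 1 then has expectation $O(q\sqrt{sWL})$. Achieving constant covariance with constant probability therefore requires $s=\Omega(1/(q^2WL))$.

**Arbitrary unate families.** Dropping the random permutation does not help if the statistical quality is to be kept. Let $h$ have any distribution over unate functions such that $\mathbf E[h(u)h(u')]\le\eta$ whenever $n/8\le d_H(u,u')\le7n/8$, where $\eta\ge0$. For $n/3\le b\le n$, Hoeffding's inequality gives
$$\Pr\big[\mathrm{Bin}(b,\tfrac12)\notin[n/8,7n/8]\big]\le2e^{-n/288}.\tag{4}$$
Let $B$ be balanced. For independent uniform $x$ on $B$ and $y,y'$ on $\bar B$,
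$$\mathbf E\epsilon_B\le\mathbf E[h(x,y)h(x,y')]\le\eta':=\eta+2e^{-n/288},$$
and likewise for $\bar B$. By Theorem 1, the best $s$-bit summary has expected covariance at most $c_0(\sqrt s+1)\sqrt{\eta'}$. For small $\eta'$, constant covariance requires $s=\Omega(1/\eta')$.

## 4 Encodings with Auxiliary Variables

Auxiliary variables can help a great deal. An encoding of TRIBES, for example, can guess which tribe is satisfied. To bound their benefit, we study the hash values at the four corners of a rectangle. For a parity, three corners determine the fourth. For a noise sensitive monotone template, they typically say almost nothing about it.

Let $K_d(w)=\mathbf E\chi_T(v)$, where $|T|=d$ and $v$ is uniform among vectors with exactly $w$ entries equal to $-1$. The fixed-distance noise sensitivity of Achim et al. (2016) satisfies $1-2\,\mathrm{NS}'_w(f)=\sum_{d\ge0}W_dK_d(w)$. We need the same sum with the index lowered by one:
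$$\Gamma_w=\sum_{d\ge1}W_dK_{d-1}(w).$$

The next lemma adapts the principle of Newman (1980) that uncorrelated associated variables are independent. Our variables need not be associated, since they are monotone in different directions. We therefore use the semigroup formula for covariance, as in Keller et al. (2014).

**Lemma 3 (Beyond Pairwise Independence).** *For any points $u_1,\dots,u_k$ and any $\psi:\{-1,1\}^{k-1}\to[-1,1]$,*
$$\Big|\operatorname{Cov}_{h\sim\mathcal H_f}\big(h(u_1),\psi(h(u_2),\dots,h(u_k))\big)\Big|\le\sum_{j=2}^k\Gamma_{d_H(u_1,u_j)}.$$

*Proof.* The mean of $h(u_1)$ given $\pi$ is always $\mathbf Ef$, so the covariance is the average of the covariances given $\pi$. Fix $\pi$, and let $\tilde u_j$ be $u_j$ with its coordinates permuted. Put $F_j(z)=f(z\tilde u_j)$, with products taken coordinatewise, and $G=\psi(F_2,\dots,F_k)$.

Let $\mathsf T_\rho$ be the noise operator. It multiplies $\chi_T$ by $\rho^{|T|}$ and preserves nonnegativity. Comparing Fourier coefficients shows that
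$$\operatorname{Cov}_z(F_1,G)=\int_0^1\sum_i\langle D_iF_1,\mathsf T_\rho D_iG\rangle\,d\rho.$$
We have $|D_iG|\le\sum_{j\ge2}|D_iF_j|$, because $|D_iG|\le1$ and $G$ changes only when some $F_j$ does. By monotonicity, $|D_iF_j(z)|=(D_if)(z\tilde u_j)$. Substituting and expanding gives
$$|\operatorname{Cov}_z(F_1,G)|\le\sum_{j\ge2}\ \sum_{T\ne\emptyset}\frac{\hat f(T)^2}{|T|}\sum_{i\in T}\chi_{T\setminus\{i\}}(\tilde u_1\tilde u_j).$$
Averaging over $\pi$ turns the $j$th term into $\Gamma_{d_H(u_1,u_j)}$. □

**Lemma 4.** *If $n/8\le w\le7n/8$, then $\Gamma_w\le5e^{-L/512}$.*

*Proof.* We first check that $|K_d(w)|\le e^{-d/128}$ for $d\le n/2$, an estimate of the type proved by Harrow et al. (2014). Replacing $v$ by $-v$, assume $w\le n/2$. Generate $v$ by choosing $w$ random disjoint pairs of coordinates and placing $-1$ on a random member of each. If some pair is *split*, meaning that it has exactly one member in $T$, then $\chi_T(v)$ has conditional mean zero.

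Repeatedly take an unexposed element of $T$ and expose it, together with its partner if it has one. Suppose no split has appeared after $t<d/8$ steps. Then at most $2t$ elements are exposed, all of them in $T$, and at least $w/2$ pairs are unexposed. The next element has a partner with probability at least $w/n\ge1/8$. That partner lies outside $T$ with probability at least $1/2$. Hence
$$|K_d(w)|\le(15/16)^{d/8}\le e^{-d/128}.$$

By (1), the levels above $n/2$ have total weight at most $2\sqrt{W/n}\le3e^{-L/2}$. Thus $\Gamma_w\le2\,\mathrm{Stab}(e^{-1/128})+3e^{-L/2}$, and Lemma 1 finishes the proof. □

An empty cell is trivial to encode, so we consider a cell that retains a given point, such as a solution of the model.

**Theorem 3 (Separators).** *There are absolute constants $c,L_0>0$ with the following property. Let $L\ge L_0$, $1\le m\le cn$ and $\Lambda=\min\{mL,n\}$. Fix a balanced cut $B$ and a point $x^*$, and condition on $x^*\in C$. With probability at least $1-e^{-c\Lambda}$, covering even half of $C$ by rectangles contained in $C$ takes at least $e^{c\Lambda}$ rectangles.*

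*Proof.* Put $\phi_l=(h_l-\mathbf Ef)/(1-\mathbf Ef)$. Then $|\phi_l|\le3$, and $\phi_l=1$ on $C$. Let $r=\min\{m,\lceil n/L\rceil\}$ and $\Phi=\phi_1\cdots\phi_r$.

Write $\mu$ for density in the cube. A rectangle $R\subseteq C$ has $\mu(R)=\mathbf E[1_R\Phi]$. As in Babai et al. (1992), two applications of Cauchy–Schwarz give
$$\mu(R)^4\le Z:=\mathbf E_{x,x',y,y'}\big[\Phi(x,y)\Phi(x',y)\Phi(x,y')\Phi(x',y')\big],$$
where $x,x'$ are uniform on $B$ and $y,y'$ are uniform on $\bar B$. Note that $Z\ge0$.

We bound $\mathbf EZ$ before conditioning. By (4), except with probability $6e^{-n/288}$, the distances from $(x,y)$ to the other three corners all lie in $[n/8,7n/8]$. For such corners, apply Lemmas 3 and 4 with $\psi$ equal to the product of $\phi_l$ at those three corners, divided by $27$. Since $1/(1-\mathbf Ef)\le2$, the expected product of $\phi_l$ over all four corners is at most $810e^{-L/512}$ in absolute value. The constraints are independent, so
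$$\mathbf EZ\le\big(810e^{-L/512}\big)^r+6\cdot81^re^{-n/288}.$$

We have $rL\ge\Lambda$, $r\le n/L+1$ and $n\ge e^L/4$. For large $L_0$, each of the two terms is therefore at most $\frac12e^{-\Lambda/1024}$. Put $\alpha=1/20480$, so that $\mathbf EZ\le e^{-20\alpha\Lambda}$. By Markov's inequality,
$$\Pr\big[\text{some rectangle }R\subseteq C\text{ has }\mu(R)\ge e^{-4\alpha\Lambda}\big]\le e^{-4\alpha\Lambda}.\tag{5}$$

The law of $C$ is invariant under sign changes, so
$$\Pr\big[x^*\in C,\ \mu(C)\le e^{-2\alpha\Lambda}\big]=\mathbf E\big[\mu(C)\,1\{\mu(C)\le e^{-2\alpha\Lambda}\}\big]\le e^{-2\alpha\Lambda}.\tag{6}$$

Take $c=\alpha/2$ and $L_0\ge(\ln4)/\alpha$. Then $\alpha\Lambda\ge m\ln4$, so $\Pr[x^*\in C]\ge4^{-m}\ge e^{-\alpha\Lambda}$. After conditioning on $x^*\in C$, the events in (5) and (6) have total probability at most $2e^{-\alpha\Lambda}\le e^{-c\Lambda}$. Outside them, covering half of $C$ takes at least $\frac12e^{2\alpha\Lambda}\ge e^{c\Lambda}$ rectangles. □

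Each monotone constraint therefore costs $\Omega(\log(1/W))$ separator bits, whatever the encoding, until the separator has linear size. At the accuracy demanded by (3), this is $\Omega(\min\{m\log m,n\})$ bits in total, compared with $m$ for parities.

## 5 Evaluation on Specific Templates

TRIBES is the disjunction of $N$ conjunctions of $a$ variables each, on disjoint sets of variables. Take $2^{a-1}\le N\le2^a$, so that $|\mathbf Ef|\le1/2$, and take any $n\ge aN$.

**Proposition 1.** *TRIBES has $W=\Theta(a2^{-a})$, and it matches the memory bound of Theorem 2 and the exponent of Theorem 3 up to constant factors.*

*Proof.* Each relevant variable has $\hat f(\{i\})=2^{1-a}(1-2^{-a})^{N-1}=\Theta(1/N)$. Hence $W=\Theta(a/N)$, $L=\Theta(a)$ and $L/W=\Theta(N)$.

Recording which tribes have been falsified evaluates $h$ with $N$ bits in any order. Choosing one satisfied tribe for each constraint writes $C$ as a union of at most $N^m$ subcubes. It is also a union of at most $2^n$ points. Subcubes and points are rectangles, so $2^{\min\{ma,n\}}=e^{O(\Lambda)}$ rectangles suffice. □

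As $a$ varies, $W$ runs through every scale. So among monotone templates of a given quality, TRIBES is the cheapest in both senses, up to constants. Table 1 compares the three templates of Achim et al. (2016).

*Table 1. Costs in bits for templates that use all $n$ variables, with $m\le cn$.*

| Template | $W$ | Memory, one constraint | Separator, $m$ constraints |
|---|---|---|---|
| XOR | $0$ | $1$ | at most $m$ |
| MAJORITY | $\Theta(1)$ | $O(\log n)$ | $O(m\log n)$ |
| TRIBES | $\Theta(\log^2n/n)$ | $\Theta(n/\log n)$ | $\Theta(\min\{m\log n,n\})$ |

Applying Theorem 2 to another template requires only an estimate of $W$. For example, recursive majority of three with depth $k$ has $n=3^k$ and $W=(3/4)^k$. Predicting it with constant advantage from one pass in random order thus takes $\Omega(k(4/3)^k)=\Omega(n^{0.26})$ bits, although $O(\log n)$ bits suffice in its natural order.

## 6 Conclusion

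For monotone templates, the Fourier weight that controls the accuracy of a hash also limits how cheaply the hash can be decomposed. We determined the optimal tradeoff with and without auxiliary variables, and showed that TRIBES attains it in both cases. The bounds are asymptotic, with unoptimized constants. They concern decomposition and do not address the running times of SAT or integer programming solvers.

One question about the protocol inequality remains open. For two players who each explain at most $\epsilon$ of the variance, Theorem 1 gives $\Omega(1/(r\epsilon))$ bits with $r$ messages, but only $\Omega(\epsilon^{-1/2})$ bits with unlimited interaction. We do not know whether $\Omega(1/\epsilon)$ holds in general.
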